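# Near-Optimal Sampling in Coordinate Descent via Online Learning with Randomized Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

The speed of randomized coordinate descent depends on how coordinates are sampled. For a quadratic objective, the best probabilities solve a semidefinite program (SDP) that can cost more than the original problem. For mini-batches, the search runs over all distributions on subsets. We show that a near-optimal sampling can be learned at the cost of running the optimally tuned method, up to polylogarithmic factors. We treat the choice of sampling as an online variance-minimization task and solve it by multiplicative updates. For every batch size, the learned probabilities and stepsizes come within a factor of three of the best accelerated rate in the arbitrary sampling framework. In dimension $n$, we solve the SDP to any fixed relative accuracy with $\tilde O(\sqrt{n\tau_\star})$ partial derivatives, where $1/\tau_\star\le 1/n$ is the optimal rate of plain coordinate descent. With full batches, we find a near-optimal diagonal preconditioner with $\tilde O(\sqrt{\kappa_\star})$ matrix-vector products, where $\kappa_\star$ is the best attainable condition number. This improves on the known bound $\tilde O(\kappa_\star^{3/2})$.

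**Keywords:** coordinate descent, importance sampling, online learning, optimal probabilities, preconditioning

## 1 Introduction

Least squares, kernel ridge regression and the inner steps of Newton-type methods all require minimizing a large quadratic. Randomized coordinate descent is a standard tool for this task, because each iteration touches only a small part of the data. Its main design choice is which coordinates to touch.

We consider the problem
$$
\min_{x\in\mathbb R^n} f(x):=\tfrac12x^\top Kx-c^\top x, \tag{1}
$$
where $K$ is positive definite and $n\ge2$. After rescaling the coordinates, we may assume that $K_{ii}=1$. Plain coordinate descent draws $i$ from a distribution $p$ and replaces $x_i$ by $x_i-\nabla_if(x)$. In the worst case over $x$, one step multiplies the expected optimality gap by exactly $1-\rho(p)$, where
$$
\rho(p)=\lambda_{\min}\big(K^{1/2}\,\mathrm{Diag}(p)\,K^{1/2}\big).
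$$
We write $\tau_\star=1/\max_p\rho(p)$.

The usual choices of $p$ depend only on the diagonal of the matrix, and they can be far from optimal. Gower and Richtárik (2015) wrote the maximization of $\rho$ as an SDP. They observed large gains from its solution, but solving it can take more time than it saves, and they suggested developing approximations. For mini-batch methods (Richtárik and Takáč, 2016; Hanzely and Richtárik, 2019), one must choose a distribution over $2^n$ subsets together with $n$ stepsizes. This leaves a basic question. *Can coordinate descent run as fast as it would under the optimal sampling, when the cost of finding that sampling is counted?*

We answer yes for problem (1), for every batch size, up to polylogarithmic factors. Our starting point is the client sampler of Zhao et al. (2025). They learn a sampling distribution by multiplicative updates on losses of the form $\sum_i a_i/p_i$, tracking an optimum that moves over time. The quantity $1/\rho(p)$ is a maximum of losses of this form.

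Two obstacles prevent a direct application. First, the gradients of these losses are large, which makes the regret polynomial in the dimension. We instead update with the logarithm of the gradient, and we prove linear convergence at a rate that depends only logarithmically on $n$. Second, computing the feedback requires solving linear systems, which is the task we started with. We therefore deform the identity gradually into $K$, and use the sampling learned at each stage to compute feedback at the next.

The results cover coordinate descent for least squares, dual coordinate ascent for ridge regression, and the Kaczmarz method with linearly independent rows. They do not cover the Kaczmarz method with dependent rows.

### 1.1 Notation

Products, quotients and scalar powers of vectors are entrywise. For two vectors, $z^\mu=\prod_iz_i^{\mu_i}$. The vector $h_S$ equals $h$ on $S$ and is zero elsewhere. We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $Y_i$ for the $i$-th row of $Y$, and $\oplus$ for block-diagonal sums. The minimizer of (1) is $x^\star$, and $f^\star=f(x^\star)$. The notation $\tilde O$ hides polylogarithmic factors.

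Fix a batch size $b\in\{1,\dots,n\}$. An *iteration* evaluates $(Kx)_i$ at one point $x$, for all $i$ in a set of expected size at most $b$. Our algorithms have no other access to $K$. Arithmetic is exact.

### 1.2 Organization of the Paper

Section 2 reviews earlier work, and Section 3 constructs the sampler. Section 4 gives the guarantees for coordinate descent. They rest on the regret analysis in Section 5. Section 6 concludes. Extensions and complete proofs are in the appendices.

## 2 Related Work

Three lines of work are relevant: fixed sampling schemes, adaptive sampling, and diagonal scaling.

Leventhal and Lewis (2010) and Nesterov (2012) analyzed sampling based on the diagonal of the matrix. Lee and Sidford (2013) and Allen-Zhu, Qu, Richtárik and Yuan (2016) gave accelerated versions. Kovalev et al. (2018) showed that sampling proportionally to the diagonal can be arbitrarily worse than uniform sampling. Richtárik and Takáč (2016) analyzed arbitrary samplings, and found the optimal serial probabilities for a *given* diagonal strong convexity metric. Hanzely and Richtárik (2019) accelerated this framework. Our base solver is a variant of their method, and we learn the metrics that it takes as input. The SDP formulation is due to Dai et al. (2014) for the Kaczmarz method and to Gower and Richtárik (2015) in general.

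Adaptive rules were proposed by Glasmachers and Dogan (2013), Namkoong et al. (2017), Stich et al. (2017) and Salehi et al. (2018). Borsos et al. (2018) and Zhao et al. (2025) studied online variance minimization. To our knowledge, none of these works attains the SDP-optimal rate with polylogarithmic overhead. Greedy rules (Nutini et al., 2015; Gower et al., 2019) inspect the whole gradient at each step, which can be expensive when $K$ is available only in factored form. In the Kaczmarz setting, one can also minimize the largest residual with restarts. This takes $\tilde O(n\tau_\star^{1/3}+\sqrt{n\tau_\star})$ row evaluations (Carmon et al., 2021), or the time of $\tilde O(\sqrt{n\tau_\star})$ row evaluations for dense square matrices (Carmon et al., 2019). Our serial bound is at most $\tilde O(\sqrt{n\tau_\star})$ and can be polynomially smaller.

The closest work on scaling is that of Jambulapati et al. (2023). They compute a near-optimal diagonal preconditioner with $\tilde O(\kappa_\star^{3/2})$ products, and obtain a square-root dependence only under a conjectured SDP subroutine. We borrow their use of continuation. Kunstner et al. (2023) and Gao et al. (2025) learn preconditioners during unaccelerated gradient descent. Tropp (2009) solved an SDP of the form (3) below by entropic mirror descent, with polynomially many iterations. Allen-Zhu, Lee and Orecchia (2016) need only polylogarithmically many for packing SDPs with linear objectives. Updates by a power of the gradient come from optimal design (Silvey et al., 1978; Cohen et al., 2019), and Gaussian probing of matrix functions is standard (Arora and Kale, 2007). Our main new tool is Theorem 7, which gives linear convergence for every cost in a class that includes the mini-batch rates.

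## 3 Adaptive Coordinate Sampling

We first express the rate of coordinate descent as a variance-type loss, and then give an algorithm that minimizes it.

### 3.1 Coordinate Sampling as an Online Learning Problem

For positive $p$, the rate $\rho(p)$ is the largest $\rho$ such that $K\succeq\rho\,\mathrm{Diag}(1/p)$. Therefore
$$
\frac1{\rho(p)}=\max_{x^\top Kx=1}\ \sum_{i=1}^n\frac{x_i^2}{p_i}. \tag{2}
$$
We read (2) as a game. The learner proposes $p$, and the environment responds with an error vector $x$ that coordinate descent removes slowly under $p$. The loss is that of Zhao et al. (2025), with squared coordinates of the error in place of squared norms of client updates.

Substituting $w=p/\rho(p)$ gives
$$
\tau_\star=\min\Big\{\sum_iw_i:\ \mathrm{Diag}(w)\succeq K^{-1}\Big\}. \tag{3}
$$
Acceleration and mini-batching change the objective and add constraints. We therefore study the more general problem
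$$
\mathrm{OPT}=\min\{C(z):\ z\in\mathbb R^N,\ \mathrm{Diag}(z)\succeq B\}. \tag{4}
$$
A vector that satisfies the constraint is *feasible for $B$*. Given an accuracy $\gamma\in(0,1/2]$ and $N\ge2$, set $q=2\lceil(\log N)/(2\gamma)\rceil$, so that $N^{1/q}\le e^\gamma$.

**Assumption 1.** *The matrix $B$ is positive definite and $B_{ii}\ge1$ for all $i$. The cost satisfies $C(z)^q=\sum_j\beta_jz^{q\mu_j}$, where the sum is finite, $\beta_j>0$, and each $\mu_j$ is a probability vector. Every feasible $z$ satisfies $\max_iz_i\le C(z)^2$.*

Problem (3) satisfies this assumption, since $(K^{-1})_{ii}\ge1/K_{ii}=1$.

Let $Z=\mathrm{Diag}(z)$ and define
$$
M(z)=Z^{-1/2}BZ^{-1/2},\qquad \Lambda(z)=\big(\operatorname{tr}M(z)^q\big)^{1/q},\qquad \Phi(z)=C(z)\Lambda(z).
$$
The loss $\Phi$ is invariant under scaling of $z$. The vector $\Lambda(z)z$ is feasible and has cost $\Phi(z)$. Conversely, every feasible $z$ has $\Phi(z)\le e^\gamma C(z)$. It thus suffices to minimize $\Phi$.

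The gradient of $\log\Phi$ with respect to $\log z$ is $\pi(z)-\sigma(z)$, where
$$
\pi_i(z)=\frac{\partial\log C(z)}{\partial\log z_i},\qquad \sigma_i(z)=\frac{(M(z)^q)_{ii}}{\operatorname{tr}M(z)^q}.
$$
Both are positive probability vectors. The learner knows $\pi$ but must estimate $\sigma$.

### 3.2 Log-Gradient Sampler

A *product with tolerance $\xi$* takes a vector $h$ and returns a vector within distance $\xi\|B\|\|h\|$ of $Bh$. The Log-Gradient (LG) Sampler uses $B$ only through such products.

**Algorithm 1 (LG Sampler).** The inputs are $B$, $C$, a feasible $z^0$, and $\gamma,\delta\in(0,1/2]$. Set
$$
U=e^{6\gamma}C(z^0),\qquad \alpha=\frac{\gamma}{NU^2},\qquad \xi=\frac{\gamma\sqrt{\alpha/N}}{9qU^2},
$$
$$
R=\Big\lceil2q\log\frac{\log U}{\gamma}\Big\rceil,\qquad k=\Big\lceil\frac6{\gamma^2}\log\frac{4N(R+1)}\delta\Big\rceil .
$$
For rounds $s=0,\dots,R$:

1. Draw $G\in\mathbb R^{N\times k}$ with independent $\mathcal N(0,1/k)$ entries.
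2. Compute an approximation $\hat Y$ of $M(z^s)^{q/2}G$, using $q/2$ products with tolerance $\xi$ per column.
3. Form the feedback $a_i^s=\|\hat Y_i\|^2+\alpha\|\hat Y\|_F^2$.
4. If $s<R$, set $z^{s+1}=z^s\,\big(a^s/\pi(z^s)\big)^{1/(2q)}$.

Output $\hat z=\big(e^{2\gamma}\sum_ia_i^R\big)^{1/q}z^R$.

For problem (3), $\pi(z)$ is the sampling distribution $p$. The columns of $Z^{1/2}\hat Y$ come from inverse power iteration on $\mathrm{Diag}(p)K$, so they represent the slowly decaying errors. Let $\bar x_i^2$ be the mean square of their $i$-th entries. Apart from the floor $\alpha$, the ratio $a_i/\pi_i$ is proportional to $\bar x_i^2/p_i^2$, the negative derivative of the loss in (2). The mirror descent step of Zhao et al. (2025) exponentiates an estimate of this derivative. Step 4 exponentiates its logarithm.

## 4 Application of LG Sampler to Coordinate Descent Algorithms

We begin with the benchmark. Let $S$ be any random subset of $\{1,\dots,n\}$ with $p_i=\mathbb P(i\in S)>0$. Inverse stepsizes $v$ are *admissible* for $S$ if they satisfy the expected separable overapproximation
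$$
\mathbb E\big[h_S^\top Kh_S\big]\le\sum_ip_iv_ih_i^2\quad\text{for all }h. \tag{5}
$$
Let $T(S,v)$ be the smallest $T>0$ such that
$$
\mathrm{Diag}(v/p^2)\preceq T^2K. \tag{6}
$$
With these parameters, accelerated coordinate descent reaches relative error $\varepsilon$ in $O(T(S,v)\log(1/\varepsilon))$ iterations (Hanzely and Richtárik, 2019). The best guarantee in this framework is
$$
T_\star(b)=\inf\{T(S,v):\ \mathbb E|S|\le b,\ v\text{ admissible for }S\}.
$$

Two cases are of particular interest. Let $\kappa_\star$ be the smallest condition number of $DKD$ over positive diagonal $D$. Then
$$
T_\star(n)\le\sqrt{\kappa_\star},\qquad
T_\star(1)\le\min_{\mathrm{Diag}(w)\succeq K^{-1}}\sum_i\sqrt{w_i}\le\sqrt{n\tau_\star}\le\tau_\star. \tag{7}
$$
For the first bound, use all coordinates and take $K\preceq\mathrm{Diag}(v)\preceq\kappa_\star K$. For the second, sample one coordinate with $p\propto\sqrt w$ and take $v=\mathbf 1$. The remaining inequalities follow from Cauchy–Schwarz, (3), and $w_i\ge1$.

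### 4.1 Convergence Analysis of Accelerated Mini-batch Coordinate Descent with LG Sampler

Write $z=(w,\ell,\zeta)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$ and $B(K)=K^{-1}\oplus K\oplus1$. Feasibility for $B(K)$ means
$$
\mathrm{Diag}(1/w)\preceq K\preceq\mathrm{Diag}(\ell),\qquad\zeta\ge1,
$$
and it implies $z\ge\mathbf 1$. The scalar $\zeta$ serves only to make the following function homogeneous:
$$
H_b(z)=\max\Big\{\frac1b\sum_i\sqrt{\zeta w_i},\ \Big(\frac1b\sum_iw_i\ell_i\Big)^{1/2},\ \sqrt{w_1\ell_1},\dots,\sqrt{w_n\ell_n}\Big\}.
$$
Let $C_b(z)$ be the $q$-norm of the same $n+2$ numbers. Then $H_b\le C_b\le e^\gamma H_b$.

The pair $(B(K),C_b)$ satisfies Assumption 1. Since $q$ is even, expanding $C_b^q$ gives the required form. For $z\ge\mathbf 1$, each of $w_i$, $\ell_i$ and $\zeta$ is at most $H_b(z)^2$.

**Algorithm 2 (Accelerated coordinate descent).** The inputs are a feasible $z$ and a point $x^0$. Set
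$$
\theta=\frac1{2H_b(z)},\qquad p=\theta\sqrt w+\theta^2w\ell,\qquad v=\mathbf 1+p\ell,\qquad u^0=x^0 .
$$
In iteration $t$, include each $i$ in $S$ independently with probability $p_i$, and set
$$
y=\frac{x^t+\theta u^t}{1+\theta},\qquad
x^{t+1}=y-\Big(\frac{\nabla f(y)}v\Big)_S,\qquad
u^{t+1}=(1-\theta)u^t+\theta y-\theta\Big(\frac{w\nabla f(y)}p\Big)_S .
$$

The next proposition reduces the search over all samplings to problem (4).

**Proposition 2.** *(a) The infimum of $H_b$ over feasible vectors is at most $T_\star(b)$.*

*(b) For feasible $z$, Algorithm 2 has $p_i\le1$ and $\sum_ip_i\le b$, and*
$$
\mathbb Ef(x^t)-f^\star\le2(1-\theta)^t\big(f(x^0)-f^\star\big).
$$

To learn $z$, we follow the matrices $K_\lambda=(K+\lambda I)/(1+\lambda)$, which all have unit diagonal.

**Algorithm 3 (LG Sampler with continuation).** Start from $\lambda=n$ and $z=2\cdot\mathbf 1$. For stages $j=1,2,\dots$:

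1. Run Algorithm 1 on $(B(K_\lambda),C_b)$ from $z$, with $\gamma=1/30$ and failure parameter $\delta/(4j^2)$. Compute each product with $K_\lambda^{-1}$ by Algorithm 2 with parameter $z$, as specified in Lemma 9. Call the output $\hat z$.
2. If $\lambda=0$, return $\hat z$.
3. If $\lambda\max_i\hat z_i\le1/2$, set $\lambda=0$. Otherwise halve $\lambda$. In both cases set $z=2\hat z$.

**Theorem 3.** *Let $\delta\in(0,1/2]$ and $L=\log(nT_\star(b)/\delta)$. With probability at least $1-\delta$, Algorithm 3 stops after $O(T_\star(b)L^6)$ iterations and returns a vector $\hat z$ that is feasible for $B(K)$ and has $H_b(\hat z)\le\frac32T_\star(b)$. Given such a vector, Algorithm 2 satisfies, for every $c$ and $x^0$,*
$$
\mathbb Ef(x^t)-f^\star\le2\Big(1-\frac1{3T_\star(b)}\Big)^t\big(f(x^0)-f^\star\big).
$$

*Proof.* Each change of $\lambda$ costs at most a factor of two in the quality of the sampling, and the next call of the sampler recovers this loss. Hence every inner solve runs at a near-optimal rate. The details are in Appendix B.4. ∎

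The algorithm needs no estimate of $T_\star(b)$ or of $\lambda_{\min}(K)$.

To compare with the standard bounds, let $n=m^2$ and $K=K'\oplus I$, where $K'$ is the $m\times m$ tridiagonal matrix with unit diagonal and off-diagonal entries $-1/2$. Then $\lambda_{\min}(K)=\Theta(1/n)$. Taking $w_i=1/\lambda_{\min}(K)$ on the first block and $w_i=1$ elsewhere gives $T_\star(1)=O(n)$. Theorem 3 therefore uses $\tilde O(n)$ partial derivatives, including the learning phase.

For the same matrix, the usual bounds for uniformly sampled accelerated coordinate descent and for conjugate gradients are of order $n^{3/2}$ partial derivatives. Also $\tau_\star\ge\mathbf 1^\top K^{-1}\mathbf 1=\Omega(n^{3/2})$, so $\sqrt{n\tau_\star}=\Omega(n^{5/4})$. These orders persist for every unit-diagonal matrix between $K/2$ and $2K$, so the gain does not require a visible block structure.

The full-batch case gives the following.

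**Corollary 4.** *Let $\varepsilon\in(0,1]$ and $L=\log(n\kappa_\star/(\varepsilon\delta))$. With probability at least $1-\delta$, using $O(\varepsilon^{-4}\sqrt{\kappa_\star}\,L^6)$ products with $K$, one can find a positive diagonal $D$ such that $DKD$ has condition number at most $(1+\varepsilon)\kappa_\star$.*

### 4.2 Convergence Analysis of Plain Coordinate Descent with LG Sampler

We now return to the SDP. We run Algorithm 3 with $b=1$, and use the resulting solver in one more call of Algorithm 1, applied to (3).

**Theorem 5.** *Let $\varepsilon\in(0,1]$ and $L=\log(\tau_\star/(\varepsilon\delta))$. With probability at least $1-\delta$, this procedure finds a distribution $\hat p$ with*
$$
\rho(\hat p)\ge\frac1{1+\varepsilon}\max_p\rho(p).
$$
*It uses $O(\varepsilon^{-4}T_\star(1)L^6)\le O(\varepsilon^{-4}\sqrt{n\tau_\star}\,L^6)$ iterations with $b=1$.*

*Proof.* See Appendix B.5. ∎

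When $\tau_\star/n$ exceeds a polylogarithmic threshold, solving the SDP to fixed accuracy thus costs less than $\tau_\star$ steps of the method that it tunes.

Greedy Gauss–Southwell selection has the rate $1/\kappa_1$, where $\kappa_1=\max_{x^\top Kx=1}\|x\|_1^2$ (Nutini et al., 2015). This is the value of the game (2) when the learner moves second. Nesterov's $\pi/2$ theorem shows that the order of play matters little.

**Corollary 6.** *We have $\kappa_1\le\tau_\star\le\frac\pi2\kappa_1$. In particular, the fixed distribution $\hat p$ attains the Gauss–Southwell rate up to a factor of $\frac\pi2(1+\varepsilon)$.*

## 5 Regret Analysis of LG Sampler

We measure regret by $\log\Phi$. The following inequality holds for any comparator and any feedback.

**Theorem 7.** *Suppose Assumption 1 holds. Let $z$, $z^\circ$ and $a$ be positive vectors, and let $z^+=z\,(a/\pi(z))^{1/(2q)}$. Put $\sigma=\sigma(z)$ and $r=\Lambda(z)z/(\Lambda(z^\circ)z^\circ)$. Then $\sum_i\sigma_ir_i\le1$, and*
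$$
\log\frac{\Phi(z)}{\Phi(z^\circ)}\le
\underbrace{2q\log\frac{\Phi(z)}{\Phi(z^+)}}_{\text{progress}}
+\underbrace{\log\Big(\sum_i\frac{\sigma_i^2}{a_i}\cdot\sum_ia_ir_i\Big)}_{\text{feedback error}} . \tag{8}
$$

*Proof.* A trace inequality shows that the update increases $\Lambda$ only through the error in $a$. The monomial form of $C^q$ shows that the update moves $\log C$ a fixed fraction of the way toward the comparator. See Appendix B.2. ∎

The progress terms telescope over rounds. The feedback error is nonpositive when $a\propto\sigma$, so exact feedback contracts the gap in $\log\Phi$ by $1-1/(2q)$ per round. This rate involves neither the conditioning of $B$ nor a bound on gradients. With randomized feedback and inexact products we obtain the following.

**Theorem 8.** *Suppose Assumption 1 holds and all products meet their tolerance. With probability at least $1-\delta$, Algorithm 1 returns a feasible $\hat z$ with $C(\hat z)\le e^{10\gamma}\,\mathrm{OPT}$. With $L=\log(NU/(\gamma\delta))$, it uses $O(\gamma^{-4}L^4)$ products, and $\log(1/\xi)=O(L)$.*

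*Proof.* See Appendix B.3. ∎

## 6 Conclusion

For quadratic objectives, the best rate in the arbitrary sampling framework can be attained without prior knowledge, at every batch size and with polylogarithmic overhead. The same sampler solves the SDP for optimal probabilities and computes near-optimal diagonal preconditioners.

The results are theoretical, and we have not optimized the powers of the logarithms. The Kaczmarz method with dependent rows remains open, because its SDP does not have the form (4). A second question is whether the sampling can be learned from the iterates of the target problem alone, without auxiliary systems.

## Appendix A. Extensions and Implementation

**Non-quadratic objectives.** Suppose that, for a positive definite $K_-$ and all $x,h$,
$$
\tfrac12h^\top K_-h\le f(x+h)-f(x)-\nabla f(x)^\top h\le\tfrac12h^\top Kh,
$$
where $K$ has unit diagonal and both matrices can be queried. Define $T_\star(b)$ with $K$ in (5) and $K_-$ in (6). Theorem 3 then holds with $B=K_-^{-1}\oplus K\oplus1$, with the continuation applied to both matrices. Indeed, the proof of Proposition 2 uses only the displayed inequalities, which also hold for the auxiliary quadratics with Hessian $K_-$. Appendix B.4 treats the lower and upper matrix bounds separately.

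**Arithmetic cost.** Apart from the updates on $S$, Algorithm 2 preserves $x+u$ and multiplies $x-u$ by $(1-\theta)/(1+\theta)$. Storing the sum and a rescaled difference avoids full-vector operations, as in Lee and Sidford (2013). The sets $S$ can be generated from geometric waiting times kept in a heap. If $K$ has $d$-sparse rows, or $K=A^\top A$ where $A$ has $d$-sparse columns, an iteration takes $O(b(d+\log n))$ operations in expectation.

## Appendix B. Technical Proofs

### B.1 Proof of Proposition 2

**(a)** Let $(S,v)$ satisfy (5) with $\mathbb E|S|\le b$, and let $T=T(S,v)$. Applying (5) to a coordinate vector gives $v_i\ge1$. By Jensen's inequality, $(ph)^\top K(ph)\le\mathbb E[h_S^\top Kh_S]$, so $K\preceq\mathrm{Diag}(v/p)$. Together with (6), this shows that
$$
w=T^2p^2/v,\qquad\ell=v/p,\qquad\zeta=1
$$
is feasible. We have $\sqrt{w_i}\le Tp_i$ and $w_i\ell_i=T^2p_i$. Since $p_i\le1$ and $\sum_ip_i\le b$, it follows that $H_b(z)\le T$.

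**(b)** Since $z\ge\mathbf 1$, the definition of $\theta$ gives $p_i\le\frac12+\frac14$ and $\sum_ip_i\le\frac b2+\frac b4$. Moreover,
$$
p_i^2=p_i\theta\sqrt{w_i}+p_i\theta^2w_i\ell_i\ge\theta^2w_iv_i. \tag{9}
$$
By independence and $K\preceq\mathrm{Diag}(\ell)$,
$$
\mathbb E[h_S^\top Kh_S]=(ph)^\top K(ph)+\sum_ip_i(1-p_i)h_i^2\le\sum_ip_iv_ih_i^2 .
$$
Condition on $(x^t,u^t)=(x,u)$ and let $g=\nabla f(y)$. Taking $h=-g/v$ gives
$$
\mathbb Ef(x^{t+1})\le f(y)-\tfrac12\sum_ip_ig_i^2/v_i. \tag{10}
$$
Let $Q(u)=\frac12\sum_i(u_i-x_i^\star)^2/w_i$ and $\bar u=(1-\theta)u+\theta y$. Expanding the square,
$$
\mathbb EQ(u^{t+1})=Q(\bar u)-\theta g^\top(\bar u-x^\star)+\tfrac{\theta^2}2\sum_iw_ig_i^2/p_i. \tag{11}
$$
By (9), the last terms of (10) and (11) have a nonpositive sum. The definition of $y$ gives
$$
\theta(\bar u-x^\star)=\theta(y-x^\star)+(1-\theta)(y-x).
$$
Convexity and $K\succeq\mathrm{Diag}(1/w)$ give
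$$
Q(\bar u)\le(1-\theta)Q(u)+\theta Q(y),\qquad g^\top(y-x)\ge f(y)-f(x),
$$
$$
g^\top(y-x^\star)\ge f(y)-f^\star+Q(y).
$$
Let $V_t=f(x^t)-f^\star+Q(u^t)$. Adding (10) and (11) and inserting these relations yields $\mathbb EV_{t+1}\le(1-\theta)\,\mathbb EV_t$. Finally, $Q(x^0)\le f(x^0)-f^\star$, so $V_0\le2(f(x^0)-f^\star)$. ∎

### B.2 Proof of Theorem 7

The statement is invariant under scaling of $z$ and of $z^\circ$. We may therefore assume $\Lambda(z)=\Lambda(z^\circ)=1$. Write $M=M(z)$ and $\pi=\pi(z)$. Then $r=z/z^\circ$ and $\sigma_i=(M^q)_{ii}$.

Let $D_r=\mathrm{Diag}(r)$. The matrix $M^{1/2}D_rM^{1/2}$ has the same eigenvalues as $D_r^{1/2}MD_r^{1/2}=M(z^\circ)$. By Lemma 10(a),
$$
\sum_i\sigma_ir_i=\operatorname{tr}\big(M^{1/2}D_rM^{1/2}M^{q-1}\big)\le\Lambda(z^\circ)\Lambda(z)^{q-1}=1 .
$$

Next, $M(z^+)=D^{1/2}MD^{1/2}$ with $D=\mathrm{Diag}(\pi/a)^{1/(2q)}$. Lemma 10(b), Cauchy–Schwarz and $\sum_i\pi_i=1$ give
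$$
\Lambda(z^+)^q\le\operatorname{tr}(D^qM^q)=\sum_i\sigma_i\sqrt{\pi_i/a_i}\le\Big(\sum_i\sigma_i^2/a_i\Big)^{1/2}. \tag{12}
$$

Let $\nu_j=\beta_jz^{q\mu_j}/C(z)^q$. Then $\nu$ is a probability vector and $\pi=\sum_j\nu_j\mu_j$. By Cauchy–Schwarz,
$$
\frac{C(z^+)^q}{C(z)^q}=\sum_j\nu_j\Big(\frac a\pi\Big)^{\mu_j/2}
\le\Big(\sum_j\nu_j\Big(\frac{ar}\pi\Big)^{\mu_j}\Big)^{1/2}\Big(\sum_j\nu_jr^{-\mu_j}\Big)^{1/2}.
$$
The weighted AM–GM inequality bounds the first sum on the right by
$$
\sum_j\nu_j\sum_i\mu_{j,i}\frac{a_ir_i}{\pi_i}=\sum_ia_ir_i .
$$
Jensen's inequality bounds the second by $\big(\sum_j\nu_jr^{-q\mu_j}\big)^{1/q}=C(z^\circ)/C(z)$.

Under our normalization, $C(z)=\Phi(z)$ and $C(z^\circ)=\Phi(z^\circ)$. Multiplying by (12) and squaring gives
$$
\Big(\frac{\Phi(z^+)}{\Phi(z)}\Big)^{2q}\le\sum_i\frac{\sigma_i^2}{a_i}\cdot\sum_ia_ir_i\cdot\frac{\Phi(z^\circ)}{\Phi(z)},
$$
which is (8). ∎

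### B.3 Proof of Theorem 8

Every feasible $z$ satisfies $1\le z_i\le C(z)^2$. Hence (4) has a minimizer $z^\circ$, and $\mathrm{OPT}\ge1$. We also have $\Phi(z^\circ)\le e^\gamma\mathrm{OPT}$ and $\Phi(z^0)\le U$.

**The good event.** Fix a round, and write $z=z^s$, $M=M(z)$, $\Lambda=\Lambda(z)$, $\sigma=\sigma(z)$ and $Y=M^{q/2}G$. Given the past, each of the $2N$ variables $\|G_i\|^2$ and $\|Y_i\|^2/(\Lambda^q\sigma_i)$ has the law $\chi_k^2/k$. By Lemma 11 and a union bound, with probability at least $1-\delta$ they all lie in $[e^{-\gamma},e^\gamma]$ in every round. We work on this event. In particular, $\|G\|_F^2\le2N$ and $\|Y\|_F^2\ge\Lambda^q/2$.

**Accuracy of the feedback.** Suppose inductively that $\Phi(z)\le U$. The vector $\Lambda z$ is feasible and has cost $\Phi(z)$, so
$$
1\le\Lambda z_i\le U^2\quad\text{for all }i. \tag{13}
$$
Since $\|B\|\le\|M\|\max_iz_i$, one approximate multiplication of a vector $h$ by $M$ has error at most
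$$
\xi\|B\|\|h\|/\min_iz_i\le\xi U^2\|M\|\|h\| .
$$
By induction, $j$ multiplications have error at most $((1+\xi U^2)^j-1)\|M\|^j\|h\|$. Since $q\xi U^2\le1$ and $\|M\|\le\Lambda$,
$$
\|\hat Y-Y\|_F\le q\xi U^2\Lambda^{q/2}\sqrt{2N}\le\tfrac29\gamma\sqrt\alpha\,\|Y\|_F .
$$
The expression $|Y|_i=(\|Y_i\|^2+\alpha\|Y\|_F^2)^{1/2}$ is a norm that lies between $\sqrt\alpha\|Y\|_F$ and $\sqrt2\|Y\|_F$. Thus $|\hat Y-Y|_i\le\frac\gamma3|Y|_i$. Since $a_i^s=|\hat Y|_i^2$ and $(1\pm\gamma/3)^2\in[e^{-\gamma},e^\gamma]$,
$$
e^{-2\gamma}\le\frac{a_i^s}{\Lambda^q(\sigma_i+\alpha)}\le e^{2\gamma}. \tag{14}
$$

**Contraction.** Apply Theorem 7 with comparator $z^\circ$. The vector $\Lambda(z^\circ)z^\circ$ is feasible, so (13) gives $r_i\le U^2$. By (14) and $\sum_i\sigma_ir_i\le1$, the feedback error is at most
$$
4\gamma+\log(1+\alpha NU^2)\le5\gamma .
$$
With $\eta=1/(2q)$, inequality (8) becomes
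$$
\Phi(z^{s+1})\le\Phi(z^s)^{1-\eta}\big(e^{6\gamma}\mathrm{OPT}\big)^\eta .
$$
Since $e^{6\gamma}\mathrm{OPT}\le U$, this closes the induction. It also gives
$$
\log\frac{\Phi(z^R)}{e^{6\gamma}\mathrm{OPT}}\le(1-\eta)^R\log U\le\gamma .
$$

**Output.** By (14) and $N\alpha\le\gamma$, the number $e^{2\gamma}\sum_ia_i^R$ lies between $\Lambda(z^R)^q$ and $e^{5\gamma}\Lambda(z^R)^q$. Hence $\hat z$ is feasible, and
$$
C(\hat z)\le e^{5\gamma/q}\,\Phi(z^R)\le e^{10\gamma}\mathrm{OPT}.
$$
The number of products is $(R+1)kq/2$, where $q=O(L/\gamma)$, $R=O(qL)$ and $k=O(L/\gamma^2)$. The bound on $\log(1/\xi)$ follows from the definition of $\xi$. ∎

### B.4 Proof of Theorem 3

We first bound the cost of one call of the sampler.

**Lemma 9.** *Let $K'$ be positive definite with unit diagonal, and let $z'$ be feasible for $B(K')$. Consider a call of Algorithm 1 with $B=B(K')$ or $B=K'^{-1}$, and let $L$ be as in Theorem 8. The call can be implemented with $O(\gamma^{-4}L^5H_b(z'))$ iterations, so that the conclusion of Theorem 8 holds with probability at least $1-2\delta$.*

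*Proof.* Let $J$ be the number of products. An exact product with $K'$ takes $\lceil n/b\rceil\le2H_b(z')$ iterations.

To approximate $K'^{-1}h$, run Algorithm 2 with parameter $z'$ on $\frac12x^\top K'x-h^\top x$, starting from zero. Proposition 2(b) implies
$$
\mathbb E\|x^t-K'^{-1}h\|^2\le2e^{-\theta t}\|K'^{-1}\|^2\|h\|^2 .
$$
Take $t=\lceil\theta^{-1}\log(2J/(\xi^2\delta))\rceil=O(H_b(z')L)$. Since $\|K'^{-1}\|\le\|B\|$, Markov's inequality shows that each product misses its tolerance with conditional probability at most $\delta/J$. A union bound and Theorem 8 finish the proof. ∎

A query to $K_\lambda$ takes one query to $K$. We use four facts about these matrices.

1. *A vector feasible for $B(K)$ is feasible for every $B(K_\lambda)$.* Both $K$ and $I$ lie between $\mathrm{Diag}(1/w)$ and $\mathrm{Diag}(\ell)$, and $K_\lambda$ is a convex combination of them.
2. *The vector $2\cdot\mathbf 1$ is feasible for $B(K_n)$.* Since $0\preceq K\preceq nI$, we have $\frac12I\preceq K_n\preceq2I$.
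3. *If $z$ is feasible for $B(K_\lambda)$, then $2z$ is feasible for $B(K_{\lambda/2})$.* This follows from $\frac12K_\lambda\preceq K_{\lambda/2}\preceq2K_\lambda$.
4. *If $z$ is feasible for $B(K_\lambda)$ and $\lambda\max_iz_i\le\frac12$, then $2z$ is feasible for $B(K)$.* Here $\lambda\le\frac12$ and $K=(1+\lambda)K_\lambda-\lambda I$. Hence $K\preceq2\,\mathrm{Diag}(\ell)$ and $K\succeq\mathrm{Diag}(1/w)-\lambda I\succeq\frac12\mathrm{Diag}(1/w)$.

Write $T_\star=T_\star(b)$. By Fact 1 and Proposition 2(a), every stage has $\mathrm{OPT}\le e^\gamma T_\star$. A successful stage therefore returns a feasible $\hat z$ with
$$
C_b(\hat z)\le e^{11/30}\,T_\star\le\tfrac32T_\star. \tag{15}
$$

Suppose that all earlier stages succeeded. By Facts 2–4, the current stage starts from a feasible $z$. This vector has $C_b(z)\le3T_\star$. After the first stage, this follows from (15). In the first stage, it follows from $H_b(\mathbf 1)\le T_\star$, which holds because $H_b$ is increasing and feasible vectors are at least $\mathbf 1$.

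By (15), $\max_i\hat z_i\le\frac94T_\star^2$. The test in Step 3 thus passes once $\lambda\le2/(9T_\star^2)$, so there are $O(L)$ stages. By Lemma 9, each takes $O(L^5T_\star)$ iterations. The probability that some stage fails is at most $\sum_j\delta/(2j^2)<\delta$.

The last stage has $\lambda=0$, and (15) gives $H_b(\hat z)\le\frac32T_\star$. Proposition 2(b) gives the stated rate. ∎

### B.5 Proofs of Corollary 4, Theorem 5 and Corollary 6

In the first two proofs, we run Algorithm 3 with failure parameter $\delta/2$. We then make one further call of Algorithm 1 with failure parameter $\delta/4$, implemented by Lemma 9 with the output of Algorithm 3 as $z'$. The iteration counts follow from Theorem 3, Lemma 9 and (7).

**Corollary 4.** Take $b=n$, so that an iteration needs at most one product with $K$. Make the further call on $(B(K),C_n)$ from $z'$, with $\gamma=\varepsilon/44$. By Theorem 8, Proposition 2(a) and (7), its output $(w,\ell,\zeta)$ satisfies
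$$
\max_iw_i\ell_i\le e^{22\gamma}\,T_\star(n)^2\le(1+\varepsilon)\kappa_\star .
$$
For $D=\mathrm{Diag}(\sqrt w)$, feasibility gives $I\preceq DKD\preceq\mathrm{Diag}(w\ell)$. ∎

**Theorem 5.** Take $b=1$. The first block $w'$ of $z'$ is feasible for $K^{-1}$, and $\sum_iw_i'\le H_1(z')^2\le\frac94\tau_\star^2$. Make the further call from $w'$, with $B=K^{-1}$, $C(w)=\sum_iw_i$ and $\gamma=\varepsilon/20$. Then $\log U=O(L)$. By (3) and Theorem 8, the output $w$ is feasible and $\sum_iw_i\le(1+\varepsilon)\tau_\star$. For $\hat p=w/\sum_iw_i$, the inequality $K\succeq\mathrm{Diag}(1/w)$ gives $\rho(\hat p)\ge1/\sum_iw_i$. ∎

**Corollary 6.** Since $\|x\|_1=\max_{s\in\{\pm1\}^n}s^\top x$, we have $\kappa_1=\max_ss^\top K^{-1}s$. By SDP duality applied to the strictly feasible problem (3),
$$
\tau_\star=\max\{\operatorname{tr}(K^{-1}X):\ X\succeq0,\ X_{ii}=1\}.
$$
Taking $X=ss^\top$ gives the lower bound, and Lemma 12 gives the upper bound. ∎

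## Appendix C. Useful Lemmas

**Lemma 10.** *Let $P$ and $M$ be positive semidefinite, and let $q\ge2$.*

*(a) (Hölder's inequality)* $\operatorname{tr}(PM^{q-1})\le(\operatorname{tr}P^q)^{1/q}(\operatorname{tr}M^q)^{1-1/q}$.

*(b) (Lieb and Thirring, 1976)* $\operatorname{tr}\big[(P^{1/2}MP^{1/2})^q\big]\le\operatorname{tr}(P^qM^q)$.

**Lemma 11.** *For $\gamma\in(0,1]$, we have $\mathbb P\big(\chi_k^2/k\notin[e^{-\gamma},e^\gamma]\big)\le2e^{-k\gamma^2/6}$.*

*Proof.* The Chernoff bound for either tail of $\chi_k^2/k$ at level $s$ is $\exp(-\frac k2(s-1-\log s))$. For $s=e^{\pm\gamma}$, we have $s-1-\log s\ge\gamma^2/3$. ∎

**Lemma 12 (Nesterov, 1998).** *If $P\succeq0$, and $X\succeq0$ has unit diagonal, then $\operatorname{tr}(PX)\le\frac\pi2\max_{s\in\{\pm1\}^n}s^\top Ps$.*
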